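# A Short Proof of Strong Convergence of a Hybrid Algorithm for Fixed Point Problems and Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Hieu's strong convergence theorem for a Mann-type extragradient algorithm in a Hilbert space. The algorithm seeks a common solution, assumed to exist, of an equilibrium problem and a fixed point problem. The bifunction is pseudomonotone and of Lipschitz type, with the usual convexity and semicontinuity properties, and the mapping $U$ is quasi-nonexpansive with $I-U$ demiclosed at zero. The parameter conditions are the original ones. The proof rests on one inequality, in which the residual of the algorithm acts as a penalty for the minimum-norm problem. It needs no preliminary bound on the iterates, no distinction of cases, no lemma on non-monotone sequences and no property of the metric projection.

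**Keywords:** extragradient method, Halpern iteration, equilibrium problem, fixed point problem, minimum-norm solution.

**AMS Subject Classification:** 65J15; 47H05; 47J25; 47J20.

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. The equilibrium problem [2] for $f:H\times H\to\mathbb R$ reads:

$$\text{Find } q\in C \text{ with } f(q,v)\ge 0 \text{ for every } v\in C. \tag{1.1}$$

The fixed point problem for $U:H\to H$ reads:

$$\text{Find } q\in H \text{ with } Uq=q. \tag{1.2}$$

Write $EP(f,C)$ and $Fix(U)$ for the two solution sets, and put $\Omega=EP(f,C)\cap Fix(U)$.

Hieu [6] combined the extragradient method for (1.1), which goes back to [4, 9], with a damped Mann step for (1.2). He proved that, under the hypotheses recalled in Section 3, the iterates $x_n$ converge in norm to the point $p$ of least norm in $\Omega$. The difficulty is that $\|x_n-p\|$ need not decrease. His proof first bounds the iterates and then treats two cases. It uses Maingé's lemma [8], Xu's lemma [11] and the variational inequality of the projection onto $\Omega$.

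A shorter route is to view the algorithm as a Halpern iteration [5] anchored at the origin. The two cases can then be packaged in the sequence lemma of Saejung and Yotkaew [10]. The most economical argument of this kind known to us is that of Khatibzadeh and Mohebbi [7, Theorem 2.3], for strongly quasi-nonexpansive sequences of mappings. They keep the negative term in the expansion of the squared distance and use lower semicontinuity in place of the variational inequality. We borrow this idea. Their argument still needs bounded iterates, the lemma of [10], and an analysis of the subsequences along which the distance to $p$ almost increases.

A second known idea is to divide the residual by the anchoring parameter $\alpha_n$ and keep it in the recursion. We recall it from work on split feasibility problems such as [12]. It also appears in Colao and Foglia [3, (3.4)], together with a boundedness lemma and Maingé's two cases.

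In this paper we show that the two ideas, used together, remove all of these auxiliary steps. For large $n$ we obtain

$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+\alpha_n\|p\|^2-\big(\alpha_n\|x_{n+1}\|^2+\kappa r_n\big),$$

where $r_n\ge0$ is a residual and $\kappa>0$. The quantity $\|x_{n+1}\|^2+\kappa r_n/\alpha_n$ is a penalized objective for minimizing $\|\cdot\|^2$ over $\Omega$, and its penalty parameter tends to infinity. Its lower limit is therefore at least $\|p\|^2$, along the *whole* sequence. No prior bound is needed, because any terms that violate this estimate are automatically bounded. Convergence then follows by iterating the inequality.

Section 2 contains definitions and one elementary lemma, and Section 3 contains the proof. The examples in Section 4 show that two hypotheses which [6] uses in its proofs, but does not spell out in its theorem, cannot be omitted.

## 2 Preliminaries

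A mapping $U:H\to H$ is *quasi-nonexpansive* if it has a fixed point and $\|Ux-q\|\le\|x-q\|$ for all $x\in H$ and $q\in Fix(U)$. We say that $I-U$ is *demiclosed at zero* if $u_k\rightharpoonup q$ and $u_k-Uu_k\to0$ together imply $Uq=q$.

For $g:C\to\mathbb R$ convex and lower semicontinuous, $\lambda>0$ and $x\in H$, let $\operatorname{prox}_{\lambda g}(x)$ denote the unique minimizer of $2\lambda g+\|\cdot-x\|^2$ on $C$. Besides the existence of this minimizer, we use three textbook facts [1]: bounded sequences have weakly convergent subsequences, closed convex sets are weakly closed, and the norm is weakly lower semicontinuous.

**Lemma 1.** (i) *If $u=\operatorname{prox}_{\lambda g}(x)$ and $v\in C$, then*

$$2\lambda g(u)+\|u-x\|^2+\|u-v\|^2\le 2\lambda g(v)+\|v-x\|^2 .$$

(ii) *If $m=\sum_i\theta_iv_i$ is a finite convex combination and $p\in H$, then*

$$\|m-p\|^2+\sum_i\theta_i\|v_i-m\|^2=\sum_i\theta_i\|v_i-p\|^2 .$$

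*Proof.* (i) Put $h=2\lambda g+\|\cdot-x\|^2$. For $0<t<1$,

$$h(u)\le h((1-t)u+tv)\le(1-t)h(u)+th(v)-t(1-t)\|u-v\|^2 .$$

Subtract $(1-t)h(u)$, divide by $t$ and let $t\downarrow0$.

(ii) Expand $\|(v_i-m)+(m-p)\|^2$ and use $\sum_i\theta_i(v_i-m)=0$. $\square$

## 3 Algorithm and convergence analysis

The conditions on $f$ are those of [6]:

- **A1.** For $x,y\in C$, we have $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$.
- **A2.** There are $c_1,c_2>0$ such that $f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2$ for all $x,y,z\in H$.
- **A3.** For each $x\in H$, the function $f(x,\cdot)$ is convex and lower semicontinuous on $C$.
- **A4.** If $u_k\in C$ and $u_k\rightharpoonup q$, then $\limsup_k f(u_k,v)\le f(q,v)$ for each $v\in C$.

So are the conditions on the parameters:

- **B1.** $0<\underline\lambda\le\lambda_n\le\overline\lambda<\min\{1/(2c_1),1/(2c_2)\}$.
- **B2.** $\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.
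- **B3.** $0<a\le\beta_n\le b<1$.

**Algorithm 1** ([6]). Starting from any $x_0\in H$, set

$$y_n=\operatorname{prox}_{\lambda_nf(x_n,\cdot)}(x_n),\qquad z_n=\operatorname{prox}_{\lambda_nf(y_n,\cdot)}(x_n),$$

$$x_{n+1}=(1-\alpha_n-\beta_n)z_n+\beta_nUz_n .$$

**Theorem 1.** *Assume A1–A4 and B1–B3. Let $U$ be quasi-nonexpansive with $I-U$ demiclosed at zero, and let $\Omega\ne\emptyset$. Then $\{x_n\}$ converges strongly to the unique element of least norm in $\Omega$.*

This is [6, Theorem 1]. Demiclosedness is not listed in the statement there, but it is invoked in the proof of [6, Lemma 8], and the statement is false without it (Example 1).

By A4 and demiclosedness, $\Omega$ is weakly sequentially closed. Hence any weak cluster point of a norm-minimizing sequence in $\Omega$ is an element of least norm in $\Omega$. Fix such an element $p$, and put

$$\sigma=1-2\overline\lambda\max\{c_1,c_2\}>0,\qquad \kappa=\min\{\sigma/2,\ a,\ (1-b)/2\}>0,$$

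$$r_n=\|x_n-y_n\|^2+\|y_n-z_n\|^2+\|z_n-x_{n+1}\|^2+\|Uz_n-x_{n+1}\|^2 .$$

The first lemma describes one step of the algorithm. Inequality (3.1) is the standard extragradient estimate (compare [9] and [6, Lemma 6]), which we prove again.

**Lemma 2.** *For all $n$ and all $v\in C$,*

$$\|z_n-v\|^2+\sigma\big(\|x_n-y_n\|^2+\|y_n-z_n\|^2\big)\le\|x_n-v\|^2+2\lambda_nf(y_n,v). \tag{3.1}$$

*For all large $n$,*

$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+\alpha_n\|p\|^2-\big(\alpha_n\|x_{n+1}\|^2+\kappa r_n\big). \tag{3.2}$$

*Proof.* Lemma 1(i), applied to $y_n$ and to $z_n$, gives

$$\begin{aligned}
2\lambda_nf(x_n,y_n)+\|y_n-x_n\|^2+\|y_n-z_n\|^2&\le2\lambda_nf(x_n,z_n)+\|z_n-x_n\|^2,\\
2\lambda_nf(y_n,z_n)+\|z_n-x_n\|^2+\|z_n-v\|^2&\le2\lambda_nf(y_n,v)+\|v-x_n\|^2 .
\end{aligned}$$

Add these and apply A2 to the triple $(x_n,y_n,z_n)$ to get (3.1).

Now let $n$ be so large that $\alpha_n\le(1-b)/2$. Then $\delta_n:=1-\alpha_n-\beta_n$, $\beta_n$ and $(1-\alpha_n)\sigma$ are all at least $\kappa$. Apply Lemma 1(ii) to $x_{n+1}=\alpha_n\cdot0+\delta_nz_n+\beta_nUz_n$, and then use quasi-nonexpansiveness:

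$$\begin{aligned}
\|x_{n+1}-p\|^2&+\alpha_n\|x_{n+1}\|^2+\delta_n\|z_n-x_{n+1}\|^2+\beta_n\|Uz_n-x_{n+1}\|^2\\
&=\alpha_n\|p\|^2+\delta_n\|z_n-p\|^2+\beta_n\|Uz_n-p\|^2\\
&\le\alpha_n\|p\|^2+(1-\alpha_n)\|z_n-p\|^2 .
\end{aligned}$$

Since $f(p,y_n)\ge0$, A1 gives $f(y_n,p)\le0$. Bounding $\|z_n-p\|^2$ by (3.1) with $v=p$ yields (3.2). $\square$

The second lemma is the penalty estimate.

**Lemma 3.** *For each $\varepsilon>0$ and all large $n$,*

$$\alpha_n\|x_{n+1}\|^2+\kappa r_n\ge\alpha_n\big(\|p\|^2-\varepsilon\big). \tag{3.3}$$

*Proof.* Suppose that (3.3) fails on an infinite set $J$ of indices. For $n\in J$ we then have $\alpha_n>0$ and

$$\|x_{n+1}\|^2<\|p\|^2-\varepsilon,\qquad \kappa r_n<\alpha_n\|p\|^2 .$$

All limits below are taken along $J$. By the first inequality, after shrinking $J$, we have $x_{n+1}\rightharpoonup q$ with $\|q\|^2\le\|p\|^2-\varepsilon$. By the second, $r_n\to0$. Thus $x_n,y_n,z_n$ are bounded on $J$ and converge weakly to $q$, while $z_n-x_n\to0$ and $z_n-Uz_n\to0$. It follows that $q\in C$ and, by demiclosedness, that $Uq=q$.

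For $v\in C$, (3.1) gives

$$2\lambda_nf(y_n,v)\ge\|z_n-v\|^2-\|x_n-v\|^2=\langle z_n-x_n,\ z_n+x_n-2v\rangle\to0 .$$

Since $\lambda_n\ge\underline\lambda>0$, A4 yields $f(q,v)\ge\limsup f(y_n,v)\ge0$. So $q\in\Omega$ and $\|q\|<\|p\|$, contrary to the choice of $p$. $\square$

**The proof of Theorem 1.** Let $\varepsilon>0$. By (3.2) and (3.3), there is $N$ such that

$$\|x_{n+1}-p\|^2-\varepsilon\le(1-\alpha_n)\big(\|x_n-p\|^2-\varepsilon\big)\qquad(n\ge N).$$

Iterating, as in the usual proof of Xu's lemma [11], we get

$$\|x_{n+1}-p\|^2-\varepsilon\le\big(\|x_N-p\|^2-\varepsilon\big)\prod_{k=N}^n(1-\alpha_k).$$

The product tends to $0$ because $\sum_k\alpha_k=\infty$. Hence $\limsup_n\|x_n-p\|^2\le\varepsilon$ for every $\varepsilon>0$, that is, $x_n\to p$. As $p$ was an arbitrary element of least norm in $\Omega$, there is only one such element. $\square$

## 4 Examples

In both examples $H=C=\mathbb R$, $f\equiv0$, $c_1=c_2=1$, $\lambda_n=1/4$ and $\alpha_n=1/(n+2)$. Then A1–A4, B1 and B2 hold, and $y_n=z_n=x_n$.

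*Example 1 (demiclosedness is needed).* Let $Ux=x/2$ for $x<0$ and $Ux=1$ for $x\ge0$. This mapping is quasi-nonexpansive and $\Omega=\{1\}$. Take $\beta_n=1/2$ and $x_0=-1$. By induction, $x_n<0$ and $x_{n+1}=(3/4-\alpha_n)x_n$. So $x_n\to0\notin\Omega$.

*Example 2 ($b<1$ is needed).* In [6], condition B3 is written as an inclusion in $(a,b)\subset(0,1)$, and $b<1$ is made explicit in the proof of [6, Lemma 7]. The value $b=1$ must indeed be excluded. For $U=-I$ and $\beta_n=1-\alpha_n/2\in(1/2,1)$ we get $x_{n+1}=-x_n$, which diverges unless $x_0=0$.

## 5 Conclusions

Hieu's theorem, under the hypotheses of its original proof, follows from the one-step inequality (3.2) and the penalty estimate (3.3). The table compares the ingredients with those of the original proof and of the shorter route through [7].

| Ingredient | Proof in [6] | Route through [7] | This proof |
|---|---|---|---|
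| Preliminary bound on the iterates | yes | yes | no |
| Convexity of $\Omega$ | yes | yes | no |
| Variational inequality of the projection | yes | no | no |
| Lemma on non-monotone sequences | Maingé | Saejung–Yotkaew | none |
| Analysis of the increments of $\lVert x_n-p\rVert$ | two cases | along subsequences | none |
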